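# Clustering with Relaxed Lower Bounds: Twice the Walk or Half the Shop

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the LowerBoundedCenter (LBC) problem, a point set must be split into clusters of at least $\lambda$ points each, while minimizing the largest radius. A 2-approximation is known, and an approximation scheme is ruled out even in the plane. We ask how much of the lower bound must be given up to get a nearly optimal radius.

In the plane the answer is one half. In $\mathbb R^d$, for constant $d$, we compute in polynomial time a clustering whose radius is within $1+\varepsilon$ of the optimum and whose clusters have at least $\lfloor\lambda/d\rfloor$ points. Size $\lfloor(1-\varepsilon)\lambda/d\rfloor$ takes only $O(n\log n)$ time. Keeping any fraction above $1/2$ is NP-hard in the plane, even if the radius may grow by a factor of $1.93$, or by any factor below $2$ in the $\ell_1$ and $\ell_\infty$ norms.

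The algorithm rests on a gluing lemma, which also shows that a point set that can be served locally can be served globally, with clusters smaller by a factor of $d+1$. We prove that this factor cannot be reduced below $d-5$.

## 1 Introduction

Many applications of clustering have no use for a small cluster. A shop needs enough customers to stay open, and a group of records hides its members only if it is large.

**Lower bounded center clustering.** In LBC, also called $r$-gather, one opens any number of centers at input points and assigns at least $\lambda$ points to each. The price is the longest distance from a point to its assigned center, and $r_{opt}$ is the minimum price. The following is known.

- **General metrics:** Aggarwal et al. [APF+10] gave a 2-approximation and showed that it is best possible.
- **Low dimensions:** Ene, Har-Peled and Raichel [EHR13] gave a $(4+\varepsilon)$-approximation in $O(n\log n)$ time, later improved to expected linear time [HR15]. They also proved hardness below $\sqrt{13}/2\approx1.80$ in the plane. Zeng et al. [ZTJ+17] proved further planar hardness results, for the diameter and enclosing disk objectives.
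- **Trees:** Kumabe and Maehara [KM19] gave an approximation scheme.

**Relaxing the lower bound.** These results protect the shops and make the customers pay for the approximation. We consider the opposite choice: *if no customer may walk noticeably farther than $r_{opt}$, how large can the shops be kept?*

An **$(\alpha,\beta)$-approximation** is a clustering of price at most $\alpha r_{opt}$ in which every cluster has at least $\lfloor\beta\lambda\rfloor$ points. Here $r_{opt}$ is still the optimum for the full bound $\lambda$.

Lower bounds have been relaxed before, for facility location [GMM00, KM00], for $k$-means [AS21], and for parallel $r$-gather with outliers [EMMZ22]. Those algorithms lose a constant factor in the objective as well. We know of no earlier result for LBC in $\mathbb R^d$, $d\ge 2$, with $\alpha$ arbitrarily close to 1 and $\beta$ a fixed constant. Nor do we know of a planar hardness result that survives nearly halving $\lambda$.

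**Slabs and gluing.** The closest work in technique is by Biedl, Biniaz and Lubiw [BBL21], on covering points by unit disks with minimum ply. They solve horizontal slabs by dynamic programming and take the union of the solutions. This gives a 2-approximation when the optimum is constant, and they prove matching hardness by adapting [EvL08].

Our algorithm follows the same outline. The added difficulty is that centers compete for customers, and $\lambda$ is unbounded. The shifted grids we use are standard, see for example [Cha98]. Passing through overlapping clusters on the way to smaller disjoint ones is an idea used in [AS21].

### 1.1 Our Results

Throughout, the dimension $d$ is a constant.

1. For every fixed $\varepsilon>0$ there is a polynomial time $(1+\varepsilon,1/d)$-approximation in $\mathbb R^d$, and an $O(n\log n)$ time $(1+\varepsilon,(1-\varepsilon)/d)$-approximation (Theorem 3.3).
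2. In the plane, $(\alpha,\beta)$-approximation is NP-hard for all $\beta>1/2$ and $\alpha<\sqrt{2+\sqrt3}\approx1.93$. In the $\ell_1$ and $\ell_\infty$ norms this holds for all $\alpha<2$ (Theorem 4.1).
3. Passing from local to global solutions costs a factor of at most $d+1$ in cluster size (Theorem 2.4). A factor of $d-5$ can be necessary. A factor of $\lfloor d/3\rfloor$ can be necessary even with a small fixed slack in the radius (Theorem 5.1).

Together with [APF+10], the first two results determine the whole trade-off for $\alpha>1$ in the $\ell_1$ and $\ell_\infty$ planes.

**Corollary 1.1.** *Assume $\mathsf P\ne\mathsf{NP}$, and fix $\alpha>1$ and $0<\beta\le1$. In the plane with the $\ell_1$ or $\ell_\infty$ norm, LBC has a polynomial time $(\alpha,\beta)$-approximation if and only if $\alpha\ge2$ or $\beta\le1/2$.*

**Paper organization.** Section 2 shows how to glue local solutions, and Section 3 gives the algorithm. The planar hardness is in Section 4, and the limits of gluing are in Section 5.

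## 2 Gluing Local Solutions for a Point Set in $\mathbb R^d$

Let $P$ be a set of $n$ points in $\mathbb R^d$. In this section and the next, distances are measured in any fixed $\ell_p$ norm. We allow points to coincide. Our lower bound constructions all have a gap in the radius, so they can be shrunk slightly and perturbed to make the points distinct.

**Definition 2.1.** An **$(r,\lambda)$-service** of $Q\subseteq P$ consists of centers $C\subseteq P$ and pairwise disjoint sets $S_c\subseteq P$, for $c\in C$, such that

1. each $S_c$ consists of $\lambda$ points within distance $r$ of $c$, and
2. each point of $Q$ is within distance $r$ of some center.

The sets $S_c$ may use points outside $Q$. We always discard centers farther than $r$ from $Q$, so a service uses only points within distance $2r$ of $Q$.

A service of $P$ becomes a clustering of price at most $r$ by sending each leftover point to a center within distance $r$. Conversely, if $r\ge r_{opt}$ then every subset of $P$ has an $(r,\lambda)$-service.

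**Lemma 2.2.** *Let $P=Q_1\cup\dots\cup Q_k$, where $k$ is a constant. Given an $(r,\lambda)$-service of each $Q_j$, one can compute an $(r,\lfloor\lambda/k\rfloor)$-service of $P$ in $O(n)$ time.*

*Proof:* Open the centers of all $k$ services. Every point is then within distance $r$ of a center. For each center $c$ keep one of its sets $S_c$. Each point belongs to at most $k$ of the kept sets.

Choose $\lfloor\lambda/k\rfloor$ disjoint groups of $k$ points in each $S_c$, and join each group to its points. This bipartite graph has maximum degree at most $k$. By König's theorem it has a proper edge coloring with $k$ colors, which can be found in linear time [COS01].

Every group has degree exactly $k$, so the first color class matches all the groups to distinct points. Give each center the points matched to its groups. ∎

Next we need sets $Q_j$ that fall apart into independent pieces. Fix $m\in\{0,\dots,d\}$, and for $j=0,\dots,m$ let
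$$X_j=\bigl\{x\in\mathbb R^d:\ \lfloor x_i/(4r)\rfloor\not\equiv j \pmod{m+1}\ \text{ for } i=1,\dots,m\bigr\}.$$
Each connected component of $X_j$ is the product of $\mathbb R^{d-m}$ with $m$ half-open intervals of length $4mr$. We call these components **$(m,r)$-boxes**.

**Lemma 2.3.** *Given an $(r,\lambda)$-service of $P\cap B$ for every $(m,r)$-box $B$ meeting $P$, one can compute an $(r,\lfloor\lambda/(m+1)\rfloor)$-service of $P$ in $O(n)$ time.*

*Proof:* Each of the first $m$ coordinates of a point excludes one value of $j$, so the $m+1$ sets $X_j$ cover $\mathbb R^d$.

Points in different boxes of the same $X_j$ are more than $4r$ apart. The services of these boxes therefore use disjoint sets of points, and together they form a service of $P\cap X_j$. Now apply Lemma 2.2. ∎

Taking $m=d$ gives the following.

**Theorem 2.4.** *Suppose every subset of $P$ that fits in an axis-parallel cube of side $4dr$ has an $(r,\lambda)$-service. Then $P$ has a clustering of price at most $r$ with at least $\lfloor\lambda/(d+1)\rfloor$ points in each cluster.*

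## 3 Approximation Algorithm for LBC

**Problem 3.1 (Relaxed LBC).** Given $P\subseteq\mathbb R^d$ and an integer $1\le\lambda\le n$, find centers $C\subseteq P$ and an assignment $P\to C$ of price at most $\alpha r_{opt}$ that gives each center at least $\lfloor\beta\lambda\rfloor$ points.

As in [EHR13], a center is not required to be assigned to itself.

To improve $d+1$ to $d$, we use Lemma 2.3 with $m=d-1$. The boxes are then **tubes**, unbounded only in the last coordinate, and a tube can be swept.

### 3.1 Serving a Tube

Fix $\varepsilon,\delta\in(0,1/2]$ and a guess $r>0$. Put $R=(1+3\varepsilon)r$ and $\lambda'=\lceil(1-\delta)\lambda\rceil$. For a $(d-1,R)$-box $B$, let $P_B$ be the set of points of $P$ within $\ell_\infty$ distance $2r$ of $B$.

**Lemma 3.2.** *Given $P_B$, one can either compute an $(R,\lambda')$-service of $P\cap B$, or correctly report that $r<r_{opt}$. The running time is $O(|P_B|\log n)+|P_B|\,(\varepsilon\delta)^{-O(1/\varepsilon^d)}$.*

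*Proof:* Partition $P_B$ by a grid of side $\varepsilon r/d$, so that cells have diameter at most $\varepsilon r$. For a nonempty cell $g$, let $n_g$ be its number of points and let $p_g$ be one of them. Cells $g$ and $h$, possibly equal, are *neighbors* if $\|p_g-p_h\|\le(1+2\varepsilon)r$.

Sort the cells by the last coordinate of $p_g$. The set $P_B$ has width $O(r)$ in all other coordinates, so the ranks of two neighbors differ by at most some $\kappa=O(1/\varepsilon^d)$.

We move points in bundles of size $u$, and ask for $\mu$ bundles per center, where
$$u=\max\Bigl(1,\Bigl\lfloor\frac{\delta\lambda}{2\kappa+1}\Bigr\rfloor\Bigr),\qquad \mu=\Bigl\lceil\frac{(1-\delta)\lambda}{u}\Bigr\rceil=O(\kappa/\delta).$$
A *plan* is a set of open cells, with an integer $f(g,h)\ge0$ for each open cell $g$ and each neighbor $h$, such that

- (i) $\sum_h f(g,h)=\mu$ for every open cell $g$,
- (ii) $\sum_g f(g,h)\le\lfloor n_h/u\rfloor$ for every cell $h$, and
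- (iii) every cell containing a point of $P\cap B$ has an open neighbor.

*A plan gives a service.* For each open cell $g$, make $p_g$ a center and give it $u f(g,h)$ points of each neighbor $h$. By (ii), these sets can be chosen disjoint. By (i), each has $u\mu\ge\lambda'$ points. Every point of a neighbor of $g$ is within distance $R$ of $p_g$, so by (iii) we have the required service.

*If $r\ge r_{opt}$, a plan exists.* Take an $(r,\lambda)$-service of $P\cap B$. It uses only points of $P_B$. Open the cells that contain its centers. Points within distance $r$ of each other lie in neighboring cells, so (iii) holds.

Pick one center $c$ in each open cell $g$, and set $f(g,h)=\lfloor|S_c\cap h|/u\rfloor$. The sets $S_c$ are disjoint, which gives (ii). If $u=1$ the rounding loses nothing. Otherwise it loses at most $(2\kappa+1)u\le\delta\lambda$ points of $S_c$. Hence $\sum_hf(g,h)\ge\mu$, and decreasing some values gives (i).

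*Finding a plan.* Process the cells in sorted order. For each cell $g$, decide whether to open it and, if so, choose $f(g,\cdot)$ subject to (i).

After step $i$, the state has two entries for each cell of rank within $\kappa$ of $i$: the number of bundles taken from it so far, and whether it has an open neighbor. Conditions (ii) and (iii) are checked when a cell leaves this window or the sweep ends. No later decision can affect that cell.

The counters never exceed $(2\kappa+1)\mu$, so each step has $(\kappa/\delta)^{O(\kappa)}$ states and transitions. If there is no plan, we report that $r<r_{opt}$. ∎

### 3.2 Searching for the Radius

**Theorem 3.3.** *Let $(P,\lambda)$ be an instance of LBC in $\mathbb R^d$, and let $\varepsilon,\delta\in(0,1/2]$. A $(1+\varepsilon,(1-\delta)/d)$-approximation can be computed in time*
$$O(\varepsilon^{-1}n\log n)+n\,(\varepsilon\delta)^{-O(1/\varepsilon^d)}.$$
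*A $(1+\varepsilon,1/d)$-approximation can be computed in time $O(\varepsilon^{-1}n\log n)+n\,(\lambda/\varepsilon)^{O(1/\varepsilon^d)}$.*

*Proof:* Run the $O(n\log n)$ time constant factor approximation of [EHR13]. All $\ell_p$ norms agree up to a factor of $d$, so it applies to our norm. If the price it returns is zero, we are done. Otherwise we obtain $r_0>0$ with $r_0\le r_{opt}=O(r_0)$.

For $r=r_0,\ (1+\varepsilon)r_0,\ (1+\varepsilon)^2r_0,\dots$, apply Lemma 3.2 to all tubes that meet $P$. Each point lies in at most $d$ of the sets $P_B$, so their total size is $O(n)$. Stop at the first $r$ for which every tube is served. This happens within $O(1/\varepsilon)$ rounds, and then $r\le(1+\varepsilon)r_{opt}$.

Lemma 2.3 now gives a clustering of price at most $(1+3\varepsilon)(1+\varepsilon)r_{opt}$, with at least $\lfloor\lambda'/d\rfloor$ points per cluster. Rescaling $\varepsilon$ proves the first claim. For the second, take $\delta=1/(2\lambda)$, so that $\lambda'=\lambda$. ∎

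## 4 Hardness of Keeping More than Half

We now show that the fraction $1/2$ in the plane is optimal. Let $\alpha_0=\sqrt{2+\sqrt3}$ for the Euclidean norm, and $\alpha_0=2$ for the $\ell_1$ and $\ell_\infty$ norms.

**Theorem 4.1.** *Fix $1\le\alpha<\alpha_0$ and an integer $\lambda\ge7$. Given $P\subseteq\mathbb R^2$, it is NP-hard to distinguish between the following cases.*

- *There is a clustering of price at most 1 with at least $\lambda$ points in each cluster.*
- *Every clustering of price at most $\alpha$ has a cluster with at most $\lambda/2+3$ points.*

*In particular, unless $\mathsf P=\mathsf{NP}$, there is no polynomial time $(\alpha,\beta)$-approximation for any $\beta>1/2$.*

Like [FG88, EHR13], we lay out wires along a planar drawing. The constant $\sqrt{2+\sqrt3}$ also arises in the gadget analysis of [EHR13].

### 4.1 The Setting

We reduce from the following problem, which is NP-complete [DJP+94].

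**Problem 4.2.** The input is a CNF formula with a planar variable–clause incidence graph. Each clause has two or three literals. Each variable occurs in exactly three clauses, twice positively and once negatively. Decide whether the formula is satisfiable.

We first build a graph $H$, some of whose vertices are **heavy**. We then draw $H$ so that adjacent vertices are within distance 1, and all other pairs are more than $\alpha$ apart. The set $P$ has $\lambda$ points at each heavy vertex, and one point at every other vertex.

### 4.2 Gadgets Used in the Reduction

**Idea.** A wire that relies on exact counting breaks once clusters may shrink. We therefore put almost all the points at heavy vertices, and let each center reach at most one of them. Two centers that draw on the same heavy vertex cannot both get much more than $\lambda/2$ points. The signal is carried by single points, which only have to be covered.

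**Wire.** An **arm** is a path
$$t_0,\ c_1,\ h_1,\ t_1,\ c_2,\ h_2,\ t_2,\ \dots,\ c_p,\ h_p,\ t_p,\ c_{p+1},$$
where $p\ge1$ and exactly the vertices $h_i$ are heavy. We call $t_0$ its **terminal** and $c_{p+1}$ its **tip**. A **wire** consists of two arms, possibly of different lengths, and one more heavy vertex, which forms a triangle with the two tips.

**Variable gadget.** For a variable $x$, take a triangle $c_x,t_x^1,t_x^2$ and a path $c_x,h_x,t_x^3$. Only $h_x$ is heavy. The vertices $t_x^1$ and $t_x^2$ stand for the positive occurrences of $x$, and $t_x^3$ for the negative one.

**Clause gadget.** A clause $D$ is a single vertex $t_D$. Each occurrence of a variable $x$ in $D$ gets a wire, whose terminals are $t_D$ and the appropriate $t_x^j$. For two of the arms that start at $t_D$, we join their vertices $c_1$ by an edge. This puts $t_D$ in a triangle.

**Putting the gadgets together.** Let $G$ be the incidence graph with each edge subdivided once. It is planar, with degrees 2 and 3. The graph $H$ has a triangle for each node of $G$ and a path for each edge of $G$, and at most one path leaves each triangle vertex. Since $p$ can be chosen separately for each arm, a path may have any sufficiently large length in a prescribed class modulo 3.

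**Lemma 4.3.** *In polynomial time, one can choose the path lengths and place the vertices of $H$ at rational points, so that adjacent vertices are within distance 1 and all other pairs are more than $\alpha$ apart.*

*Proof:* The $\ell_1$ and $\ell_\infty$ planes are isometric under a rational linear map, so we treat only $\ell_2$ and $\ell_\infty$. A triangle is drawn at the points $s_ie_i$, $i=1,2,3$, and its paths leave along the unit vectors $e_i$.

- For $\ell_2$, the vectors $e_i$ are $120^\circ$ apart and $s_i=1/\sqrt3$.
- For $\ell_\infty$, take $e_1=(-1,-1)$, $e_2=(1,0)$, $e_3=(0,1)$ and $(s_1,s_2,s_3)=(0,1,1)$.

In both cases the triangle has sides of length 1, and
$$\|(s_i+a)e_i-(s_j+b)e_j\|\ge\alpha_0\qquad\text{for } i\ne j,\ a\ge1,\ b\ge0. \tag{1}$$
For $\ell_\infty$, some coordinate differs by at least 2. For $\ell_2$, the squared distance is $A^2+AB+B^2$ with $A\ge1+1/\sqrt3$ and $B\ge1/\sqrt3$, and this is at least $2+\sqrt3$.

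Compute a planar orthogonal grid drawing of $G$ of polynomial size [Val81], and cut it into unit square tiles centered at the grid points. There are constantly many kinds of tile. Redraw each kind once, with smooth regular arcs that keep the same connections and are unchanged near the tile boundary. In a tile containing a node, the arcs leave the node along straight segments, in distinct directions among $e_1,e_2,e_3$. These directions are assigned according to the cyclic order of the edges, so the arcs can be kept disjoint away from the node.

Fix a small $\eta>0$, and magnify the drawing by a large constant $M$. Lengths of curves are measured in the given norm. There are finitely many kinds of tile, so by compactness the following holds for large $M$. Two points of the drawing within distance 3 of each other either

- lie on the initial straight segments at a common node, or
- lie on the same edge, joined by a piece of it whose length is at most $1+\eta$ times their distance.

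Place a triangle at each node, and trim the arc in direction $e_i$ so that it starts at $s_ie_i$. Divide each arc of each tile, of length $L$ say, into $\lceil L\rceil$, $\lceil L\rceil+1$ or $\lceil L\rceil+2$ pieces of equal length. These choices let us give every path its required length modulo 3. For large $M$, the pieces have length between $1-\eta$ and 1, so adjacent vertices are within distance 1.

Consider two nonadjacent vertices within distance 2. If they are on the same path, their distance is at least $2(1-\eta)/(1+\eta)$. Otherwise they lie on different rays at one node, and one of them is at least $1-\eta$ beyond the triangle. By (1), their distance is at least $\alpha_0-\eta$.

For small $\eta$, both bounds exceed $\alpha$. The remaining slack lets us shrink the drawing slightly and round it to a fixed rational grid. Only constantly many subdivided tiles occur, so the construction takes polynomial time. ∎

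### 4.3 Analysis

Write $N[v]$ for the closed neighborhood of $v$ in $H$. By construction, $H$ has maximum degree 3, and heavy vertices have degree 2. Moreover, the sets $N[h]$, for $h$ heavy, are pairwise disjoint.

**Lemma 4.4.** *If the formula is satisfiable, then $P$ has a clustering of price at most 1 with at least $\lambda$ points in each cluster.*

*Proof:* Fix a satisfying assignment. Open a center at $c_x$ if $x$ is true, and at $h_x$ otherwise. This covers $c_x$, $h_x$, and the vertices $t_x^j$ whose literal is true.

To *point* a wire toward one of its terminals, open $c_1,\dots,c_{p+1}$ on the arm of that terminal, and open one center at each heavy vertex of the other arm. This covers the whole wire except the opposite terminal.

Point each wire toward its clause if its literal is true, and toward its variable otherwise. Every clause has a true literal, so all vertices are covered.

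Every center lies in some $N[h]$ with $h$ heavy, and each such set contains exactly one center. Give that center the $\lambda$ points at $h$, and assign every other point to a center covering it. ∎

**Lemma 4.5.** *If $P$ has a clustering of price at most $\alpha$ with more than $\lambda/2+3$ points in each cluster, then the formula is satisfiable.*

*Proof:* A center at $v$ receives only points of $N[v]$. This has two consequences.

- (a) Every center lies in $N[h]$ for some heavy $h$. Otherwise it receives at most 4 points.
- (b) For heavy $h$, the set $N[h]$ contains at most one center. Indeed, at most six other vertices are within two steps of $h$, and none of them is heavy. Two centers in $N[h]$ would share at most $\lambda+6$ points.

Set $x$ to true exactly when $c_x$ is a center. Consider a clause $D$. By (a), $t_D$ is not a center, so it is assigned to the vertex $c_1$ of one of its arms.

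Follow this arm. If $c_i$ is a center and $i\le p$, then by (b) there is no center at $h_i$ or $t_i$. So $t_i$ is assigned to $c_{i+1}$. By induction the tip is a center. By (b), the other tip of the wire is not.

Now follow the other arm, from its tip back to its terminal. If $c_{i+1}$ is not a center and $i\ge1$, then $t_i$ is assigned to a center at $t_i$ or $h_i$. By (b), $c_i$ is not a center. By induction $c_1$ is not a center, so the terminal $t_x^j$ is served from within the variable gadget.

If $j\in\{1,2\}$, then (a) rules out $t_x^1$ and $t_x^2$ as centers. Hence $c_x$ is a center and $x$ is true. If $j=3$, there is a center at $t_x^3$ or $h_x$, so by (b) $x$ is false. In both cases $D$ is satisfied. ∎

*Proof of Theorem 4.1:* Lemmas 4.3–4.5 give the first claim. Given $\beta>1/2$, choose $\lambda\ge7$ with $\lfloor\beta\lambda\rfloor>\lambda/2+3$. An $(\alpha,\beta)$-approximation then has price at most $\alpha$ if and only if the formula is satisfiable. ∎

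## 5 Limits of Gluing in Higher Dimensions

The factor $d+1$ of Theorem 2.4 is optimal up to an additive constant, however large the local pieces are. In this section the norm is Euclidean.

**Theorem 5.1.** *Let $K>0$, and let $k\ge2$ be either*
$$\text{(A)}\ \ k=d-5\qquad\text{or}\qquad\text{(B)}\ \ k=\lfloor d/3\rfloor.$$
*There are $\varepsilon>0$ and $C$ such that, for every $\lambda$, some $P\subseteq\mathbb R^d$ has the following properties.*

1. *Every subset of $P$ of diameter at most $K$ has a $(1,\lambda)$-service.*
2. *Every clustering of $P$ of price at most $1+\varepsilon$ has a cluster with at most $\lambda/k+C$ points.*

*In case (B), $\varepsilon$ depends only on $d$.*

### 5.1 The Setting

Fix an integer $m>k^2(K+1)$. The set of **sites** is
$$V=\{v\in\mathbb Z_{\ge0}^k: v_1+\dots+v_k=m\}.$$
A site $v$ has an **option** $(v,i)$, of *type* $i$, for each $i$ with $v_i>0$. Let $O$ be the set of all options.

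Consider a tuple $\tau=(v^1,\dots,v^k)$ of sites in a common cube $a+\{0,1\}^k$, with $a\in\mathbb Z^k$. It defines a **clause**, also written $\tau$, consisting of those pairs $(v^i,i)$ that are options. We fix one such cube for each clause.

Call a labeling $\ell:V\to\{1,\dots,k\}$ *admissible* if $v_{\ell(v)}=0$ whenever $v$ has a zero coordinate. The following is a standard form of Sperner's lemma.

**Lemma 5.2.** *For every admissible $\ell$ there is a clause $(v^1,\dots,v^k)$ with $\ell(v^i)=i$ for all $i$.*

*Proof:* The standard triangulation of the simplex $\operatorname{conv}(V)$ has vertex set $V$, and the vertices of each cell lie in a common unit cube. Extend $v\mapsto me_{\ell(v)}$ affinely over the cells. By Brouwer's theorem this map has a fixed point $x$.

Let $F$ be the smallest face of the triangulation containing $x$. The labels on $F$ are exactly the indices $i$ with $x_i>0$. If all $k$ labels occur, we are done.

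Otherwise $x$ has a zero coordinate, and hence so does every vertex of $F$. For each $i$ with $x_i>0$, admissibility then gives a vertex $v$ of $F$ with $v_i=0$, so $x_i\le1$. Thus $m\le k$, a contradiction. ∎

This implies the following property.

> **(★)** A set of options that meets every clause contains $k$ options of a single site.

Indeed, otherwise there is an admissible $\ell$ such that no pair $(v,\ell(v))$ belongs to the set. The clause given by Lemma 5.2 is then missed.

### 5.2 Turning Clauses into Lines

For case (A) we replicate the system so that every clause is cut out by a line in the plane. Ramsey theorems have been used in a similar way to build geometric configurations that defeat every coloring [PTT09, Dav21].

We use Gallai's theorem [GRS90] in the following form. For every finite set $I$ and every number of colors there is an $N$ such that, in every coloring of $\{1,\dots,N\}^I$, some points $\xi$ and $\xi+se_j$, for all $j\in I$, have the same color. Here $s$ is an integer with $1\le s\le N$.

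**Lemma 5.3.** *There are a finite set $Z\subseteq\mathbb Z$, integers $x_o$ for $o\in O$, and a finite family of copies of the clauses, with the following properties.*

1. *Each copy of $\tau$ has the form $\{(o,z_o):o\in\tau\}\subseteq O\times Z$.*
2. *Each copy consists of exactly those $(o,z)\in O\times Z$ for which $(x_o,z)$ lies on a certain line with integer coefficients.*
3. *Property (★) holds for the copies, where the sites are the pairs $(v,z)\in V\times Z$, and the options of $(v,z)$ are the pairs $((v,i),z)$.*

*Proof:* Let $I=\{(\tau,o):o\in\tau\}$, and take $N$ from Gallai's theorem for $k^{|V|}$ colors. Then choose distinct primes $q_\tau>N$, one for each clause, and put $x_o=\prod_{\tau\ni o}q_\tau$.

Define a linear map $\pi:\mathbb Z^I\to\mathbb Z$ by $\pi(e_{\tau,o})=x_o/q_\tau$, and let $Z=\pi(\{1,\dots,N\}^I)$. For each clause $\tau$, each $z_0\in Z$ and each $s\in\{1,\dots,N\}$, include the copy
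$$\{(o,\ z_0+s\,x_o/q_\tau):o\in\tau\},$$
provided it is contained in $O\times Z$. This gives the first property.

Consider the line $q_\tau(z-z_0)=sx$. The prime $q_\tau$ exceeds $s$, so this line has an integer point with abscissa $x_o$ exactly when $q_\tau$ divides $x_o$. That happens exactly when $o\in\tau$, which gives the second property.

For the third, let $S\subseteq O\times Z$ contain fewer than $k$ options of every site. For each $z\in Z$, choose an admissible labeling $\ell_z$ with $((v,\ell_z(v)),z)\notin S$ for all $v$. Color each $\xi\in\{1,\dots,N\}^I$ by $\ell_{\pi(\xi)}$.

Gallai's theorem gives $\xi$ and $s$ such that all the points $\xi+se_{\tau,o}$ have the same color $\ell$. Let $\tau$ be the clause that Lemma 5.2 provides for $\ell$. Its copy with parameters $z_0=\pi(\xi)$ and $s$ belongs to our family and misses $S$. ∎

### 5.3 The Point Set

In case (A) we use the system of Lemma 5.3, and in case (B) the original system. A **target** is either a clause or a site, where a site is viewed as the set of its options.

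**Positions.** Every option and target gets a position $b(\cdot)$ in the hyperplane $\sum_i x_i=m$, which we identify isometrically with $\mathbb R^{k-1}$. A site $v$ and its options have position $v$. The position of a clause is the orthogonal projection of the center of its cube. Copies inherit positions and types.

For a target $e$, let $R_e=\min_{v\in V}\|v-b(e)\|\le\sqrt k/2$. For a clause, this minimum is attained exactly at the sites in its cube. For a site, it is attained only at its own position. Every other $v\in V$ satisfies $\|v-b(e)\|^2\ge R_e^2+2$.

An option is **near** $e$ if its position attains the minimum. All members of $e$ are near $e$.

**Selecting among near options.** We construct vectors $g(o),g(e)\in\mathbb R^{d-k}$ of length at most $1/4$, numbers $t_e\le1/k^2$, and $\eta>0$, such that for every option $o$ near $e$,
$$\|g(o)-g(e)\|^2\le t_e\ \text{ if } o\in e,\qquad \|g(o)-g(e)\|^2\ge t_e+\eta\ \text{ if } o\notin e. \tag{2}$$

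*Case (A).* Each option has an associated integer point $(x,z)$. Each target $e$ has an affine function $F_e(x,z)$ with integer coefficients that vanishes, among the options near $e$, exactly on the members of $e$. For a clause this is Lemma 5.3. For a site $(v,z_0)$, take $z-z_0$.

Write $F_e^2=\langle w_e,\Phi\rangle+c_e$, where $\Phi=(x,z,x^2,xz,z^2)\in\mathbb R^5$. For a small $\sigma>0$, put $g(o)=\sigma^2\Phi(o)$ and $g(e)=-\sigma w_e$. Then
$$\|g(o)-g(e)\|^2=\sigma^2\|w_e\|^2-2\sigma^3c_e+2\sigma^3F_e(o)^2+\sigma^4\|\Phi(o)\|^2.$$
The value $F_e(o)$ is an integer, and for small $\sigma$ the last term is at most $\sigma^3$. So (2) holds with $t_e=\sigma^2\|w_e\|^2-2\sigma^3c_e+\sigma^3$ and $\eta=\sigma^3$. The required bounds on the lengths and on $t_e$ also hold for small $\sigma$.

*Case (B).* Here $d-k\ge2k$, and we work in $(\mathbb R^2)^k$. Assign distinct unit vectors of $\mathbb R^2$ to the $2^k$ classes of $\mathbb Z^k$ modulo 2, and let $\theta(v)$ be the vector assigned to $v$. Put $\sigma=1/(4k^2)$.

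Let $g((v,i))$ equal $\sigma\theta(v)$ in the $i$th factor and zero elsewhere. For a site, take $g=0$ and $t=\sigma^2$. Its near options are exactly its own, so (2) holds. For a clause, take $g(\tau)=\sigma(\theta(v^1),\dots,\theta(v^k))$ and $t_\tau=(k-1)\sigma^2$. Then
$$\|g((v,i))-g(\tau)\|^2=t_\tau+\sigma^2\|\theta(v)-\theta(v^i)\|^2.$$
Distinct vertices of a cube differ modulo 2. Hence (2) holds with an $\eta$ that depends only on $k$.

**The points.** Let $y_e=\sqrt{1-t_e-R_e^2/k^2}$, and note that $y_e\ge\sqrt{5/8}>3/4$. The set $P\subseteq\mathbb R^{k-1}\times\mathbb R^{d-k}\times\mathbb R$ consists of

- one point $(b(o)/k,\ g(o),\ 0)$ for each option $o$,
- one point $(b(e)/k,\ g(e),\ y_e)$ for each clause $e$, and
- $\lambda$ **heavy** points at $(b(e)/k,\ g(e),\ -y_e)$ for each site $e$.

### 5.4 Analysis

*Proof of Theorem 5.1:* The squared distance between an option $o$ and a target $e$ is
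$$1+\frac{\|b(o)-b(e)\|^2-R_e^2}{k^2}+\|g(o)-g(e)\|^2-t_e.$$
This is at most 1 if $o\in e$. It is at least $1+\eta$ if $o$ is near $e$ but not a member. It is at least $1+1/k^2$ if $o$ is not near $e$.

Also, two options of the same site are within distance $1/2$, and every clause point is more than $3/2$ away from every heavy point. Choose $\varepsilon\in(0,1/2)$ with $(1+\varepsilon)^2<1+\min(\eta,1/k^2)$. Let $C$ be the number of options plus the number of clauses.

*Local services exist.* Let $Q\subseteq P$ be nonempty, with diameter at most $K$, and let $b^*$ be the position of one of its points. Choose $i$ with $b_i^*\ge m/k$.

Consider a site that has a heavy point or an option in $Q$, or that occurs in the tuple of a clause in $Q$. Its position $v$ satisfies $\|v-b^*\|\le kK+k<m/k$. Hence $v_i>0$, and the site has an option of type $i$.

Open all options of type $i$, and give each the $\lambda$ heavy points of its own site. These centers cover all heavy points, options and clauses in $Q$, so they form a $(1,\lambda)$-service of $Q$.

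*Global solutions have a small cluster.* Suppose a clustering of price at most $1+\varepsilon$ has more than $\lambda/k+C$ points in each cluster. Then every center receives more than $\lambda/k$ heavy points.

The center of a clause point is not heavy, since heavy points are too far away. It is not a clause point either, since such a center would receive no heavy points. It is therefore an option belonging to that clause.

By (★), some site has $k$ options that are all centers. The only heavy points they can reach are the $\lambda$ points of that site, and each of them needs more than $\lambda/k$. This is a contradiction. ∎

## 6 Conclusions

In the plane, a nearly optimal radius costs exactly half of the lower bound, unless $\mathsf P=\mathsf{NP}$. In the $\ell_1$ and $\ell_\infty$ norms, this cost does not fall at all until the radius is allowed to double. For the Euclidean norm, our results do not determine the best fraction when $\sqrt{2+\sqrt3}\le\alpha<2$.

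For $d\ge3$, the best fraction attainable in polynomial time for every $\alpha>1$ lies between $1/d$ and $1/2$. Theorem 5.1 shows that any guarantee derived only from the feasibility of bounded pieces must lose a factor linear in $d$. It is not a computational hardness result, and whether such a loss is NP-hard to avoid remains open.
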